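# A Short Proof that Object-Oriented Dynamics Have Object-Oriented Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing causal structure among objects of one class makes causal discovery affordable in large reinforcement learning environments. The justification is a theorem of Yu, Ruan and Xing (2024): under two symmetry conditions, the ground-truth causal graph consists entirely of class-level causalities. Their proof transfers conditional independences between data distributions and rests on a separate identifiability theorem. This paper gives a proof in three short paragraphs. We draw an edge whenever changing one input changes the law of one output, show that the ground truth must be this graph, and read its class-level form off the transition function. The proof needs no auxiliary theorem, integral calculation, or positivity assumption, and it yields the identifiability theorem as a by-product.

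## 1. Introduction

A causal dynamics model records which current variables influence each variable of the next state. Its causal graph (CG) can be learned by conditional independence tests (Wang et al., 2022; Ding et al., 2022), but the number of candidate edges grows quadratically with the number of variables. Yu et al. (2024) avoid this growth in object-oriented Markov decision processes (OOMDPs). Their main result, Theorem 4.3 of that paper, says that the ground-truth CG is an *object-oriented causal graph* (OOCG), so that edges can be decided a whole family at a time.

The original proof works with data distributions. It first shows that the ground-truth CG is bipartite and is the same for all faithful distributions. It then exchanges two objects to build a new distribution, transfers a conditional independence to it by marginalization, and uses the faithfulness of the new distribution to return to the graph. This is done separately for edges within an object and edges between objects.

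However, both symmetry conditions concern the transition function, and for functions the corresponding fact is immediate. If $f(u,v)=f(v,u)$ and $f$ depends on $u$, then $f$ depends on $v$. The theorem therefore follows once we know that the parents of a variable are exactly the arguments on which its transition law depends.

This work proves that description directly from the definitions. Faithfulness excludes every other edge, and a distribution supported on two inputs shows that no such edge is missing. We obtain the full theorem, including the existence, uniqueness and bipartiteness of the ground-truth CG, for discrete and continuous variables alike. Section 4 states the results, and Appendix A contains the entire proof.

## 2. Related Works

### 2.1. Causality and Functional Dependence

Defining parents as the arguments on which a mechanism really depends is standard. It is called structural minimality by Peters et al. (2017, Remark 6.6), and Bongers et al. (2021) give a version that disregards null sets. Pitis et al. (2020) assume it for factored dynamics, and our Definition 4.1 is their condition with transition laws in place of structural equations. Our first step adapts the familiar argument that faithfulness implies minimality (Peters et al., 2017). It uses only the adjacency-faithfulness of Ramsey et al. (2006). We claim none of these ideas. Our contribution is to show that they determine the ground truth of Yu et al. (2024) and replace the original argument, which is the only earlier proof we know.

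### 2.2. Symmetry and Relational Models

Symmetry often forces edges to occur in families. Sadeghi (2020, Proposition 5) shows that the skeleton of an exchangeable distribution is empty or complete. In our setting only the transition function is symmetric, and the data need not be exchangeable. The split into within-object and between-object families also underlies parameter sharing in equivariant networks (Zaheer et al., 2017; Ravanbakhsh et al., 2017). Relational causal models (Maier et al., 2010; Ejaz & Bareinboim, 2026) start from a class-level template, whereas the theorem considered here derives one.

## 3. Preliminaries

**Notations.** We write $\mathbf X=(\mathbf S,\mathbf A)$ for the finitely many state and action variables, and $\mathbf S'$ for the next-state variables. Each domain is a standard Borel space, such as a finite set or $\mathbb R^d$. A value $x$ of $\mathbf X$ ranges over the product of the domains. Conditional independence under $p$ is written $\perp_p$, and graphs are identified with their edge sets.

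### 3.1. Causal Dynamics Models

The *transition function* is a Markov kernel $T$ that assigns to each $x$ a law $T(x)$ of $\mathbf S'$. Its marginal on $Y\in\mathbf S'$ is $T_Y(x)$. As in Yu et al. (2024), transitions are independent:

$$T(x)=\bigotimes_{Y\in\mathbf S'}T_Y(x). \tag{1}$$

A distribution of $(\mathbf X,\mathbf S')$ is *consistent* if it draws $\mathbf X$ from an arbitrary law and then draws $\mathbf S'$ from $T(\mathbf X)$.

A *causal graph* $\mathcal G$ is a directed acyclic graph (DAG) on $(\mathbf X,\mathbf S')$ whose edges all end in $\mathbf S'$. It is *bipartite* if they all start in $\mathbf X$. It *represents the dynamics* if every consistent $q$ satisfies, $q$-almost surely,

$$q(\mathbf S'\mid\mathbf X)=\prod_{Y\in\mathbf S'}q\big(Y\mid Pa_{\mathcal G}(Y)\big). \tag{2}$$

These notions and the next are those of Yu et al. (2024, Appendix C.1).

**Definition 3.1.** A consistent $p$ is *dynamically faithful* to a CG $\mathcal G$ if

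1. $\mathcal G$ represents the dynamics, and
2. by adding edges within $\mathbf X$, none from an action to a state, one obtains a DAG over which $p$ factorizes and in which every conditional independence of $p$ is a d-separation.

The *ground-truth CG* is the unique CG to which some consistent distribution is dynamically faithful.

Speaking of the ground truth presupposes that a dynamically faithful distribution exists, and the original proof also begins by choosing one. Uniqueness will be proved below.

We need only one consequence of clause 2. A path with a single edge has no interior vertex, so nothing can block it. Hence, for every set $\mathbf Z$ of variables other than $W$ and $Y$,

$$(W\to Y)\in\mathcal G\quad\Longrightarrow\quad W\not\perp_p Y\mid\mathbf Z. \tag{3}$$

### 3.2. Object-Oriented Markov Decision Process

In an OOMDP, $\mathbf X$ is partitioned into objects $O_1,\dots,O_N$, each belonging to one of the classes $C_1,\dots,C_K$. A class has a list of state and action *fields*, each with a domain. An instance $O_i$ has one variable $O_i.U$ for each field $U$ of its class.

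Let $x_i$ be the part of $x$ belonging to $O_i$, and let $x_{-i}$ list the other parts in order. Besides Eq. 1, two conditions hold.

*Result symmetry.* Each class $C_k$ has a function $p_{C_k}$ such that, for every $O_i\in C_k$, the law of the next state of $O_i$ given $x$ is

$$p_{C_k}(x_i;\,x_{-i}). \tag{4}$$

*Causation symmetry.* This law is unchanged when $x_a$ and $x_b$ are exchanged, provided that $O_a$ and $O_b$ share a class and $a,b\ne i$.

We call the $N$ argument positions in Eq. 4 *slots*. Objects are numbered class by class, so that each slot of $p_{C_k}$ receives objects of one fixed class as $O_i$ ranges over $C_k$.

**Definition 3.2** (Yu et al., 2024). Let $V$ be a state field of $C_k$.

1. For a field $U$ of $C_k$, the associated *local causality* is the edge set $\{O_i.U\to O_i.V' : O_i\in C_k\}$.
2. For a field $U$ of $C_l$, possibly with $l=k$, the associated *global causality* is the edge set $\{O_j.U\to O_i.V' : O_i\in C_k,\ O_j\in C_l,\ j\ne i\}$.

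An *OOCG* is a union of such sets. In particular, it is bipartite.

**Example 3.3.** Several boats each have a position $P$ and a thrust $A$, and a radar has a reading $R$. Up to independent standard Gaussian noises, $P_i'=P_i+A_i$ and $R'=\min_i|P_i|$. Both symmetries hold. The dependence of $P_i'$ on $P_i$ and $A_i$ gives two local causalities, and that of $R'$ on the positions gives one global causality.

## 4. Method

We define a graph from $T$ alone and identify it with the ground truth (Section 4.1). We then apply the symmetries to that graph (Section 4.2). The first part involves no objects, and the second involves no data distribution.

### 4.1. Dependence Graph

**Definition 4.1.** A function *reads* a coordinate if it takes different values at two points that differ only in that coordinate. The *dependence graph* is the bipartite CG

$$\mathcal G_T=\{X\to Y:\ X\in\mathbf X,\ Y\in\mathbf S',\ T_Y\text{ reads }X\}.$$

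The following theorem, proved in Appendix A.1, shows that there is no other candidate for the ground truth.

**Theorem 4.2.** *Assume Eq. 1. If a consistent distribution is dynamically faithful to $\mathcal G$, then $\mathcal G=\mathcal G_T$.*

### 4.2. Object-Oriented Causal Graph

The dependence graph inherits the symmetries of $T$, as shown in Appendix A.2.

**Theorem 4.3** (Main theorem). *In an OOMDP with result symmetry and causation symmetry, $\mathcal G_T$ is an OOCG. If a dynamically faithful distribution exists, then the ground-truth CG exists and equals $\mathcal G_T$. In particular, the ground-truth CG is an OOCG.*

The last sentence is the theorem of Yu et al. (2024).

### 4.3. Causal Discovery

The same description gives the usual rule for testing edges, which is Theorem 3.2 of Yu et al. (2024). It also characterizes $\mathcal G_T$ without faithfulness. The proof is in Appendix B.1.

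**Corollary 4.4.** *Assume Eq. 1. Then $\mathcal G_T$ represents the dynamics and is contained in every bipartite CG that does. If $p$ is dynamically faithful to $\mathcal G$, then for all $X\in\mathbf X$ and $Y\in\mathbf S'$,*

$$X\in Pa_{\mathcal G}(Y)\iff X\not\perp_p Y\mid\mathbf X\setminus\{X\}.$$

### 4.4. Releasing the Representation Requirement

In the source, clause 1 of Definition 3.1 enters through the term *concretization*, which is defined only for graphs that represent the dynamics (Yu et al., 2024, Theorem C.4). The conclusion also holds if one reads the definition without this clause.

If all consistent distributions are still allowed, that reading is degenerate. A point mass for $\mathbf X$ makes all variables mutually independent by Eq. 1, so clause 2 holds for the empty graph. A unique ground truth would then be empty, and hence trivially an OOCG. The usual remedy is to allow only positive densities, and Appendix B.2 covers this case by the same method.

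**Theorem 4.5.** *In an OOMDP with both symmetries, give each field a $\sigma$-finite measure on its domain, and let $\lambda$ be the resulting product measure for $\mathbf X$. At most one CG satisfies clause 2 of Definition 3.1 for some consistent $p$ under which $\mathbf X$ has a positive $\lambda$-density. Any such CG is an OOCG.*

## 5. Discussion on Results

Table 1 compares the two proofs. The original exchange argument could be shortened by observing that a uniquely defined graph is invariant under relabeling. That route would still need a proof of uniqueness, a proof of bipartiteness, and a transfer of faithfulness to the relabeled distribution. An explicit formula for the graph settles the first two and removes the third.

**Table 1.** How each task is handled. Numbers in the middle column refer to Yu et al. (2024).

| Task | Original proof | This proof |
|---|---|---|
| Excluding edges within $\mathbf S'$ | Separate result (Theorem C.11) | Same step as for all other edges |
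| Describing the edges | Concretization and the d-separation criterion (Theorems C.4, B.6, C.12) | Two inclusions |
| Uniqueness | Integral comparison of two faithful distributions (Theorem C.12) | $\mathcal G_T$ does not involve $p$ |
| Local and global sharing | An exchanged distribution and an integral calculation for each (Appendix D.2) | Inspecting the slots of one function |
| Faithfulness after an exchange | Required | Not required |

The new proof also gives information when faithfulness fails. In the Mouse environment of Yu et al. (2024), a food object $O$ keeps its position, and its next amount depends on whether the mouse is there. Thus $O.\mathrm{Position}\to O.\mathrm{Amount}'$ lies in $\mathcal G_T$. Conditioning on $O.\mathrm{Position}'$ determines $O.\mathrm{Position}$, so Eq. 3 fails on this edge for every consistent $p$. By Theorem 4.2, this environment has no dynamically faithful distribution. Nevertheless, Theorem 4.3 and Corollary 4.4 show that its smallest bipartite representing graph is an OOCG.

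## 6. Conclusion

The ground-truth CG lists the arguments that the transition laws depend on. Instances of a class share one transition function, and that function is symmetric in the other objects of each class. These two facts prove the theorem of Yu et al. (2024). Like the original, our proof assumes exact symmetry and full observation. Approximate symmetry and hidden confounders are not treated here.

## A. Proof of the Main Theorem

### A.1. The Ground Truth Is the Dependence Graph

*Proof of Theorem 4.2.* Let $p$ be dynamically faithful to $\mathcal G$.

**Step 1: $\mathcal G\subseteq\mathcal G_T$.** Take $Y\in\mathbf S'$ and any other variable $W$ with $(W\to Y)\notin\mathcal G_T$. Let $\mathbf Z$ consist of all variables in $(\mathbf X,\mathbf S')$ except $W$ and $Y$. By Eq. 1, the conditional law of $Y$ given $(W,\mathbf Z)$ is $T_Y(\mathbf X)$. This is a function of $\mathbf Z$ alone, because $W$ is either a next-state variable or a coordinate that $T_Y$ does not read. Hence $W\perp_p Y\mid\mathbf Z$, and Eq. 3 gives $(W\to Y)\notin\mathcal G$. In particular, $\mathcal G$ is bipartite.

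**Step 2: $\mathcal G_T\subseteq\mathcal G$.** Take $X\in\mathbf X$ and $Y\in\mathbf S'$ with $(X\to Y)\notin\mathcal G$. Let $x$ and $\tilde x$ differ only in $X$, so that they give $Pa_{\mathcal G}(Y)$ the same value $u$. Let $q$ be the consistent distribution under which $\mathbf X$ is uniform on $\{x,\tilde x\}$. Both points have positive probability, so Eq. 2 holds at both. Its right side is a product measure because $\mathcal G$ is bipartite, and taking $Y$-marginals gives

$$T_Y(x)=q\big(Y\mid Pa_{\mathcal G}(Y)=u\big)=T_Y(\tilde x).$$

Thus $T_Y$ does not read $X$. ∎

### A.2. The Dependence Graph Is Object-Oriented

*Proof of Theorem 4.3.* Fix a class $C_k$ and a state field $V$, and let $f$ be the $V$-marginal of $p_{C_k}$. By result symmetry, $T_{O_i.V'}(x)=f(x_i;x_{-i})$ for every $O_i\in C_k$. Since $(x_i;x_{-i})$ only reorders $x$,

$$(O_j.U\to O_i.V')\in\mathcal G_T\iff f\text{ reads field }U\text{ of the slot holding }x_j.$$

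If $j=i$, that slot is the first one, whichever $O_i\in C_k$ we take. So $\mathcal G_T$ contains all or none of each local causality. If $j\ne i$ and $O_j\in C_l$, it is one of the $C_l$-slots after the semicolon. By causation symmetry, $f$ is symmetric in these slots, so it reads $U$ in all of them or in none. So $\mathcal G_T$ contains all or none of each global causality. Every edge from $\mathbf X$ to $\mathbf S'$ belongs to a local or global causality, and therefore $\mathcal G_T$ is an OOCG. The statements about the ground truth follow from Theorem 4.2. ∎

## B. Proofs of the Additional Results

Appendix A does not use anything in this section.

### B.1. Causal Discovery

*Proof of Corollary 4.4.* Changing the unread coordinates one at a time leaves $T_Y$ unchanged. So $T_Y$ is a function of $Pa_{\mathcal G_T}(Y)$, and it is a version of $q(Y\mid Pa_{\mathcal G_T}(Y))$ for every consistent $q$. Eq. 1 now gives Eq. 2 for $\mathcal G_T$. Step 2 of Appendix A.1 used only that $\mathcal G$ is bipartite and represents the dynamics, so $\mathcal G_T$ lies in every such graph.

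If $p$ is dynamically faithful to $\mathcal G$, then $\mathcal G=\mathcal G_T$. For a parent $X$ of $Y$, the stated dependence is Eq. 3. For a non-parent $X$, the law $p(Y\mid\mathbf X)=T_Y(\mathbf X)$ is a function of $\mathbf X\setminus\{X\}$, which gives the independence. ∎

### B.2. Positive Densities

*Proof of Theorem 4.5.* Say that a kernel *$\lambda$-reads* a coordinate if it is not almost everywhere equal to a kernel of the other coordinates. Define $\mathcal G_\lambda$ as in Definition 4.1 with this notion. Let $p$ and $\mathcal G$ be as in the theorem. The law of $\mathbf X$ under $p$ has the same null sets as $\lambda$.

Step 1 of Appendix A.1 uses only Eqs. 1 and 3, and it is unaffected by changing $T_Y$ on a null set. It gives $\mathcal G\subseteq\mathcal G_\lambda$, so $\mathcal G$ is bipartite.

The factorization in clause 2 then reads $p(\mathbf X,\mathbf S')=p(\mathbf X)\prod_Y p(Y\mid Pa_{\mathcal G}(Y))$. Hence $T_Y=p(Y\mid Pa_{\mathcal G}(Y))$ holds $\lambda$-almost everywhere, and $T_Y$ does not $\lambda$-read any non-parent. Therefore $\mathcal G=\mathcal G_\lambda$, which does not depend on $p$.

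Finally, equip the slots with the products of their field measures. Appendix A.2 only reorders coordinates and exchanges slots of one class. Both operations preserve these product measures, so the same argument shows that $\mathcal G_\lambda$ is an OOCG. ∎
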